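\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\st}{\mathrm{s.}~\mathrm{t.}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\snorm}[1]{\Vert#1\Vert}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assume}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
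\newtheorem{coro}{Corollary}
\numberwithin{equation}{section}

\title{The Sharp Exactness Threshold of the $\ell_1$ Penalty Function for Semiconcave Programs with Generalized Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Mathematical Program with Generalized Complementarity Constraints (MPGCC) requires several nonnegative variable blocks to be pairwise orthogonal. Hu and Liu proved that its $\ell_1$ penalty function is exact when the objective is multi-affine and each block ranges over a bounded polyhedron. We remove both multi-affinity and boundedness. For a solvable problem with a continuous semiconcave objective, for instance any objective with a Lipschitz gradient, the penalty is exact if and only if it is bounded below for some parameter. We give an explicit threshold for the parameter. On the constraints of multi-marginal optimal transport, this threshold is independent of the number of blocks and is the best possible, constants included. A H\"older continuous gradient does not suffice for exactness. More generally, for every nonnegative multi-affine constraint on a product of polytopes, we determine which powers of the constraint function are exact penalties for objectives of a given smoothness.
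\end{abstract}

\section{Introduction}

Given $n\ge2$ polyhedra $\Omega_1,\ldots,\Omega_n\subseteq\R^m_+$, we study the Mathematical Program with Generalized Complementarity Constraints (MPGCC)
\begin{equation}
\begin{array}{cl}
\min\limits_{\x_1,\ldots,\x_n} & f(\x_1,\ldots,\x_n)\\
\st & \x_i\in\Omega_i,\quad i=1,\ldots,n,\\
& \inner{\x_i,\x_j}=0,\quad 1\le i<j\le n.
\end{array}
\tag{P}\label{P}
\end{equation}
For $n=2$ this is a Mathematical Program with Complementarity Constraints (MPCC). Instances with many blocks come from discretized multi-marginal optimal transport, where the orthogonality keeps electrons apart \cite{HCL}. We write $\z:=(\x_1,\ldots,\x_n)$ and $\Omega:=\prod_{i=1}^n\Omega_i$, and let $\calF$ be the feasible region of \eqref{P}.

All the inner products in \eqref{P} are nonnegative on $\Omega$. Their $\ell_1$ norm is therefore a polynomial, and the $\ell_1$ penalty problem with parameter $\beta>0$ is
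\begin{equation}
\min_{\z\in\Omega}~f_\beta(\z):=f(\z)+\beta p(\z),\qquad p(\z):=\sum_{i<j}\inner{\x_i,\x_j}.
\tag{P$_\beta$}\label{Pb}
\end{equation}
The penalty is called \textit{exact} if \eqref{P} and \eqref{Pb} have the same optimal solution set for all sufficiently large $\beta$.

Hu and Liu \cite[Theorem 3]{HL} proved exactness for feasible problems in which $\Omega$ is compact and $f$ is \textit{multi-affine}, that is, affine in each block. This hypothesis is lost as soon as a least-squares term, a quadratic regularizer, or a proximal term is added to $f$. Our goal is to find out how much regularity of $f$ is needed for exactness, and how large $\beta$ has to be.

\subsection{Literature Review}

We first recall the results for general MPCCs, and then those that use the structure of \eqref{P}.

For a Lipschitz objective, exactness follows from the error bound
\begin{equation}\label{eq:eb}
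\dist(\z,\calF)\le\tau p(\z),\qquad\forall~\z\in\Omega,
\end{equation}
which is used together with strict complementarity in \cite{LPR,LPRW}. A nondegeneracy condition is imposed instead in \cite{LHZ}. Ralph and Wright \cite{RW} obtain local exactness at strongly stationary points that satisfy a second-order sufficient condition. Hu and Ralph \cite{HR} and Anitescu, Tseng, and Wright \cite{ATW} analyze second-order points of penalty problems under linear independence of the active constraints (MPCC-LICQ), and \cite{ATW} includes a finite termination result. One can also use a nonsmooth penalty term, such as a square root or a componentwise minimum \cite{JPW,LPN,LPR,MP}. The recent work \cite{HLZZ} penalizes one complementarity branch at a time, with thresholds expressed through Hoffman constants. These results either change the penalty function or need regularity that \eqref{P} may lack. In the transport model, for example, both strict complementarity and \eqref{eq:eb} fail \cite[Section 2]{HL}.

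The second group of results rests on the existence of an extreme-point solution of the penalty problem. This idea was used for two blocks and affine objectives in \cite{CDS,WA}, and for any number of blocks and multi-affine objectives in \cite{HL}, the work closest to ours. It needs no regularity of the solutions, but it does not apply to convex quadratic objectives, whose minimizers need not be extreme. We know of no earlier exactness theorem for \eqref{Pb} that covers all such objectives.

\subsection{Contributions}

We prove the following.
\begin{enumerate}
\item The penalty is exact for every continuous semiconcave objective that is bounded below on $\Omega$, whether or not $\Omega$ is bounded (Theorem \ref{thm:main}). This contains the theorem of Hu and Liu. It leads to a necessary and sufficient condition for exactness (Corollary \ref{cor:iff}), and to local exactness at every local minimizer (Corollary \ref{cor:local}).
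\item The threshold is explicit. For the transport constraints with $K\times K$ blocks, every
\[
\beta>\max\{2KL,\ \Delta+KL\}
\]
is exact. Here $L$ bounds the curvature of $f$ from above and $\Delta=\min_\calF f-\min_\Omega f$. When $K\ge n+4$ and $\Delta>0$, this bound cannot be lowered, even for convex quadratic objectives (Theorem \ref{thm:lower} and Corollary \ref{cor:transport}).
\item Hu and Liu note that their theorem extends to constraints $h=0$ with $h$ multi-affine and nonnegative. We attach an integer $r$ to each such constraint. For objectives with an $\alpha$-H\"older gradient, the term $\beta h^\theta$ is always an exact penalty if and only if $\theta\le\min\{1,(1+\alpha)/r\}$ (Theorem \ref{thm:exponent}). Error bounds give only $\theta\le1/r$.
\end{enumerate}

One ingredient is classical: the negative curvature of a penalty term eventually outweighs the curvature of the objective. It appears for binary constraints in \cite{GN} and for MPCCs in \cite{ATW,HR}, and the exchange of weights that we use resembles that of Motzkin and Straus \cite{MS}. We apply it to convex combinations of vertices, which makes linear independence unnecessary. We then bound the value of every infeasible local minimizer from below. An estimate of the values of infeasible local optimizers is also used in \cite{EG}, for a particular bilinear problem over nonnegative unit vectors.

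\subsection{Notations and Organization}

Inner products and norms are Euclidean (Frobenius for matrices), and $\one$ is the all-one vector. The optimal solution sets of \eqref{P} and \eqref{Pb} are $S^\opt$ and $S^\opt_\beta$. We put
\[
f^*:=\inf_{\calF}f,\qquad \Delta:=f^*-\inf_\Omega f.
\]
For $L\ge0$, a function $f:\Omega\to\R$ is \textit{$L$-semiconcave} if $f-\frac L2\snorm{\cdot}^2$ is concave on $\Omega$. In that case
\begin{equation}\label{eq:sc}
f(\z+\bd)+f(\z-\bd)-2f(\z)\le L\snorm{\bd}^2\qquad\text{whenever }\z\pm\bd\in\Omega.
\end{equation}
Examples are functions with an $L$-Lipschitz gradient, their sums with concave functions, and finite minima of such sums. We denote the set of vertices of $\Omega_i$ by $V_i$. For sets of nonnegative numbers we let $\min\emptyset=+\infty$ and $\max\emptyset=0$, and we set $a/(+\infty)=0$.

Section \ref{sec:instance} constructs instances that limit what can be proved. Section \ref{sec:main} proves the matching positive results. Section \ref{sec:conclusion} concludes.

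\section{The $\ell_1$ Penalty beyond Multi-Affine Objectives}\label{sec:instance}

We take the constraints of the transport instance in \cite[Section 2]{HL}, with any number of blocks:
\begin{equation}\label{eq:transport}
\Omega_1=\cdots=\Omega_n=\calB_K:=\{X\in\R_+^{K\times K}:X\one=\one,~X^\top\one=\one,~\mathrm{Tr}(X)=0\}.
\end{equation}
By Birkhoff's theorem, the vertices of $\calB_K$ are the permutation matrices with zero diagonal. At a vertex, $K^2-K$ bounds are active, along with marginal constraints of rank $2K-1$. The active constraints are thus linearly dependent. Throughout this section, $K\ge n+4$ and $Z=(X_1,\ldots,X_n)$.

We first find a square in $\Omega$ on which $p$ is the product of the two coordinates. Index rows and columns modulo $K$, and let $\rho$ be the transposition of $1$ and $2$. Define permutation matrices by giving the column of the $1$ in row $a$:
\begin{gather*}
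W_1:a\mapsto a+1,\qquad U_1:a\mapsto a+2,\qquad U_2:a\mapsto\rho(a)+3,\qquad W_2:a\mapsto\rho(a)+4,\\
W_i:a\mapsto a+i+3\quad(3\le i\le n).
\end{gather*}
The displacements (column minus row) of $U_2$ are $4$ in row $1$, $2$ in row $2$, and $3$ elsewhere. Those of $W_2$ are larger by one. All displacements lie in $\{1,\ldots,K-1\}$, so all these matrices belong to $\calB_K$. The matrices $U_1$ and $U_2$ share exactly the position $(2,4)$, and any other two have disjoint supports. Hence, for $s,t\in[0,1]$,
\[
Z(s,t):=\big((1-s)W_1+sU_1,\ (1-t)W_2+tU_2,\ W_3,\ldots,W_n\big)\in\Omega,\qquad p(Z(s,t))=st.
\]
The next lemma extends an objective from this square to $\Omega$ without changing the two minima that matter. For $i=1,2$, define the affine functions
\[
\xi_i(X):=\frac{\inner{X-W_i,U_i-W_i}}{2K},\qquad q_i(X):=K-\inner{X,W_i+U_i}.
\]
On $\calB_K$ we have $0\le\xi_i\le1$ and $q_i\ge0$.

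\begin{lem}\label{lem:lift}
Let $\varphi$ be $M$-Lipschitz on $[0,1]^2$, and set
\[
f(Z):=\varphi\big(\xi_1(X_1),\xi_2(X_2)\big)+M\big(q_1(X_1)+q_2(X_2)\big).
\]
Then $f_\beta(Z(s,t))=\varphi(s,t)+\beta st$, $\min_\Omega f=\min_{[0,1]^2}\varphi$, and $f^*=\min\{\varphi(s,t):s,t\in[0,1],~st=0\}$.
\end{lem}

\begin{proof}
At $Z(s,t)$ we have $(\xi_1,\xi_2)=(s,t)$ and $q_1=q_2=0$. This gives the first two identities, and ``$\le$'' in the third.

Let $Z\in\calF$. Then $(X_i)_{24}=0$ for some $i\in\{1,2\}$, so $X_i$ is a convex combination of vertices $Q\ne U_i$. The matrix $U_i$ arises from $W_i$ by shifting the columns cyclically by one. Their supports therefore form a single cycle in the bipartite graph of rows and columns, whose only perfect matchings are $W_i$ and $U_i$. So either $Q=W_i$ and $\xi_i(Q)=q_i(Q)=0$, or $q_i(Q)\ge1\ge\xi_i(Q)$. Averaging gives $\xi_i(X_i)\le q_i(X_i)$. By Lipschitz continuity, $f(Z)$ is at least the value of $\varphi$ with its $i$-th argument replaced by $0$. This proves ``$\ge$''.
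\end{proof}

\begin{thm}\label{thm:lower}
Consider the constraints \eqref{eq:transport} with $K\ge n+4$.
\begin{enumerate}
\item[(i)] Let $L\ge0$, $\delta>0$, and $0<\beta<\max\{2KL,\delta+KL\}$. There is a convex polynomial $f$ of degree at most two, with $L$-Lipschitz gradient and $\Delta\le\delta$, such that $S^\opt_\beta\cap\calF=\emptyset$.
\item[(ii)] There is an objective $f$ such that $S^\opt_\beta\cap\calF=\emptyset$ for every $\beta>0$, although $\nabla f$ is $\alpha$-H\"older on $\Omega$ for every $\alpha\in(0,1)$, and each $\nabla_{X_i}f$ is Lipschitz in $X_i$, uniformly on $\Omega$.
\end{enumerate}
\end{thm}

\begin{proof}
We construct $f$ by Lemma \ref{lem:lift}. In each case it suffices to find a point where $f_\beta<f^*$.

(i) Let $\Lambda:=2KL$. As functions of $Z$, $\xi_1$ and $\xi_2$ have orthogonal gradients of squared norm $1/(2K)$. Thus $0\preceq\nabla^2\varphi\preceq\Lambda I$ implies $0\preceq\nabla^2f\preceq LI$.

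If $\beta<\Lambda$, take
\[
\varphi(s,t):=\tfrac\Lambda4(s-t)^2-\eps(s+t),\qquad\eps:=\min\{\beta,\delta/2\}.
\]
Then $-\eps^2/\Lambda\le f^*\le0$ and $\min_\Omega f\ge-2\eps$, so $\Delta\le\delta$. At $s=t=\eps/\beta$ we get $f_\beta=-\eps^2/\beta<f^*$.

Otherwise $\Lambda\le\beta<b:=\delta+\Lambda/2$. Take
\[
\varphi(s,t):=\tfrac\Lambda2t^2+b(1-s-t).
\]
Then $f^*=\varphi(1,0)=0$. Since $b>\Lambda$, the function $\varphi$ decreases in both arguments, so $\Delta=-\varphi(1,1)=\delta$. For small $t>0$ we get $f_\beta(Z(1,t))=\frac\Lambda2t^2-(b-\beta)t<0$.

(ii) Take $\varphi(s,t):=st\log(s^2+t^2)$, with $\varphi(0,0):=0$. This function is $C^1$. Away from the origin,
\[
\partial_s^2\varphi=\frac{2st}{s^2+t^2}+\frac{4st^3}{(s^2+t^2)^2}
\]
is bounded, as is $\partial_t^2\varphi$, while $\partial_s\partial_t\varphi=\log(s^2+t^2)+O(1)$. Integrating along segments shows that $\nabla\varphi$ has modulus of continuity $O(\eps\log(1/\eps))$ as $\eps\to0+$. The stated regularity follows. Finally, $f^*=0$ and $f_\beta(Z(t,t))=t^2(\beta+\log(2t^2))<0$ for small $t>0$.
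\end{proof}

By part (ii), ``affine in each block'' cannot be relaxed to ``Lipschitz gradient in each block''. We show next that an upper bound on the joint curvature does suffice, and that part (i) gives the true threshold.

\section{Main Results}\label{sec:main}

\subsection{Generalized Complementarity Constraints}

We return to arbitrary polyhedra $\Omega_i\subseteq\R^m_+$.

\begin{assume}\label{as:1}
The set $\calF$ is nonempty, and $f$ is continuous and $L$-semiconcave on $\Omega$.
\end{assume}

Since $\Omega_i$ contains no line, the Minkowski--Weyl theorem gives $\Omega_i=\conv V_i+\cone R_i$ for a finite set $R_i$ of nonzero vectors. We fix such a set; it is empty if $\Omega_i$ is bounded. All vectors in $V_i\cup R_i$ are nonnegative. Let $E_i:=\{\bu-\bu':\bu,\bu'\in V_i,~\bu\ne\bu'\}\cup R_i$, and define
\begin{align*}
D&:=\max\{\snorm{\be}:\be\in E_1\cup\cdots\cup E_n\},\\
\gamma&:=\min\{\inner{\bu,\bv}:\bu\in V_i\cup R_i,~\bv\in V_j\cup R_j,~i\ne j,~\inner{\bu,\bv}\ne0\},\\
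\sigma&:=\min\Big\{\frac{|\inner{\be,\be'}|}{\snorm{\be}\snorm{\be'}}:\be\in E_i,~\be'\in E_j,~i\ne j,~\inner{\be,\be'}\ne0\Big\}.
\end{align*}
These sets are finite, so $D<\infty$, $\gamma>0$, and $\sigma>0$. If all vectors in the $V_i$ and $R_i$ are integral and $D>0$, then $\gamma\ge1$ and $\sigma\ge1/D^2$.

For each $\z\in\Omega$, fix a representation
\begin{equation}\label{eq:rep}
\x_i=\sum_{\bu\in A_i}\lambda_i(\bu)\bu+\sum_{\bu\in B_i}\mu_i(\bu)\bu,\qquad\sum_{\bu\in A_i}\lambda_i(\bu)=1,
\end{equation}
with $A_i\subseteq V_i$, $B_i\subseteq R_i$, and all coefficients strictly positive. Let $T_i$ be the linear span of $(A_i-A_i)\cup B_i$, and let $T:=\prod_iT_i$. The coefficients stay positive under small perturbations. Hence
\begin{equation}\label{eq:two}
\text{for each }\bd\in T,\quad\z+t\bd\in\Omega\text{ for all sufficiently small }|t|.
\end{equation}

The first lemma shows that these subspaces are mutually orthogonal at a local minimizer.

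\begin{lem}\label{lem:orth}
Suppose Assumption \ref{as:1} holds and $\beta>L/\sigma$. If $\z$ is a local minimizer of \eqref{Pb}, then $T_i\perp T_j$ for all $i\ne j$.
\end{lem}

\begin{proof}
Each $T_i$ is spanned by a subset of $E_i$. If $T_i\not\perp T_j$, two of the spanning vectors are not orthogonal. After scaling and a possible change of sign, we obtain unit vectors $\be\in T_i$ and $\be'\in T_j$ with $\inner{\be,\be'}\le-\sigma$. Let $\bd\in T$ have $\be$ in block $i$, $\be'$ in block $j$, and zeros elsewhere. By \eqref{eq:sc} and \eqref{eq:two}, for small $t>0$,
\[
f_\beta(\z+t\bd)+f_\beta(\z-t\bd)-2f_\beta(\z)\le2Lt^2+2\beta t^2\inner{\be,\be'}\le2t^2(L-\beta\sigma)<0.
\]
This contradicts local minimality.
\end{proof}

Given this orthogonality, any violation of the constraints, however small, can be raised to $\gamma$ by moving a single block.

\begin{lem}\label{lem:move}
Let $\z\in\Omega$ satisfy $p(\z)>0$ and $T_i\perp T_j$ for all $i\ne j$. Then there is $\bd\in T$, with at most one nonzero block, such that
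\[
\snorm{\bd}\le D,\qquad\z+\bd\in\Omega,\qquad p(\z+\bd)\ge\gamma.
\]
\end{lem}

\begin{proof}
By \eqref{eq:rep}, there are $i\ne j$, $\bu\in A_i\cup B_i$, and $\bv\in A_j\cup B_j$ with $\inner{\bu,\bv}>0$, and hence $\inner{\bu,\bv}\ge\gamma$. We claim that, after possibly exchanging $(i,\bu)$ with $(j,\bv)$,
\begin{equation}\label{eq:claim}
\inner{\bu,\x_j}\ge\gamma.
\end{equation}
If $\bu\in B_i$, then $\bu\perp T_j$, so $\bv\notin B_j$. Thus $\bv\in A_j$ and $\x_j-\bv\in T_j$, which gives $\inner{\bu,\x_j}=\inner{\bu,\bv}\ge\gamma$. The case $\bv\in B_j$ is symmetric.

Now let $\bu\in A_i$ and $\bv\in A_j$. If some $\bu'\in A_i$ and $\bv'\in A_j$ satisfied $\inner{\bu,\bv'}=\inner{\bu',\bv}=0$, we would have
\[
0=\inner{\bu-\bu',\bv-\bv'}=\inner{\bu,\bv}+\inner{\bu',\bv'}>0.
\]
So, up to the exchange, $\inner{\bu,\bv'}\ge\gamma$ for every $\bv'\in A_j$. Then \eqref{eq:claim} follows from \eqref{eq:rep} and nonnegativity.

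Let $\bd_i:=\bu$ if $\bu\in B_i$, and $\bd_i:=\sum_{\bu'\in A_i}\lambda_i(\bu')(\bu-\bu')$ otherwise. Let the other blocks of $\bd$ be zero. In both cases $\bd_i\in T_i$, $\snorm{\bd_i}\le D$, $\x_i+\bd_i\in\Omega_i$, and $\x_i+\bd_i\ge\bu$ componentwise. Therefore $p(\z+\bd)\ge\inner{\x_i+\bd_i,\x_j}\ge\gamma$.
\end{proof}

The two lemmas imply that infeasible local minimizers have large values.

\begin{thm}\label{thm:level}
Suppose Assumption \ref{as:1} holds and $\beta>L/\sigma$. Then every local minimizer $\z$ of \eqref{Pb} either is feasible and locally optimal for \eqref{P}, or satisfies
\begin{equation}\label{eq:level}
f_\beta(\z)\ge\inf_\Omega f+\beta\gamma-\tfrac12LD^2.
\end{equation}
\end{thm}

\begin{proof}
If $p(\z)=0$, the first alternative holds, because $f_\beta=f$ on $\calF$. Otherwise, take $\bd$ from Lemmas \ref{lem:orth} and \ref{lem:move}. Only one block moves, so $p(\z+t\bd)$ is affine in $t$. By \eqref{eq:two}, the function
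\[
\psi(t):=f_\beta(\z+t\bd)-\tfrac12Lt^2\snorm{\bd}^2
\]
is defined and concave on $[-t_0,1]$ for some $t_0>0$. For small $t>0$, concavity and local minimality give
\[
\psi(1)-\psi(0)\le\frac{\psi(0)-\psi(-t)}{t}\le\tfrac12Lt\snorm{\bd}^2.
\]
Letting $t\to0+$ yields $\psi(1)\le\psi(0)$. Consequently,
\[
f_\beta(\z)\ge f_\beta(\z+\bd)-\tfrac12LD^2\ge\inf_\Omega f+\beta\gamma-\tfrac12LD^2.\qedhere
\]
\end{proof}

We can now prove the exactness theorem. It does not assume that any infimum is attained.

\begin{thm}\label{thm:main}
Suppose Assumption \ref{as:1} holds and $f$ is bounded below on $\Omega$. Let
\begin{equation}\label{eq:threshold}
\bar\beta:=\max\Big\{\frac L\sigma,\ \frac{\Delta+LD^2/2}{\gamma}\Big\}.
\end{equation}
Then $f+\bar\beta p\ge f^*$ on $\Omega$. For every $\beta>\bar\beta$, the optimal value of \eqref{Pb} is $f^*$, and $S^\opt_\beta=S^\opt$.
\end{thm}

\begin{proof}
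Let $\beta>\bar\beta$, and suppose $f_\beta(\z^0)<f^*$ for some $\z^0\in\Omega$. Choose $\eps>0$ so small that $\beta$ still exceeds the right side of \eqref{eq:threshold} when $L$ is replaced by $L+\eps$. The function $g:=f+\frac\eps2\snorm{\cdot-\z^0}^2$ is continuous, $(L+\eps)$-semiconcave, and coercive on $\Omega$. Hence $g+\beta p$ has a minimizer $\z$ over $\Omega$, and
\[
f_\beta(\z)\le g(\z)+\beta p(\z)\le f_\beta(\z^0)<f^*.
\]
In particular, $\z\notin\calF$. Theorem \ref{thm:level} applied to $g$, together with $g\ge f$, gives
\[
f^*>g(\z)+\beta p(\z)\ge\inf_\Omega f+\beta\gamma-\tfrac12(L+\eps)D^2>\inf_\Omega f+\Delta=f^*,
\]
a contradiction. Thus $f_\beta\ge f^*$ on $\Omega$ for every $\beta>\bar\beta$, and in the limit for $\beta=\bar\beta$.

For $\beta>\bar\beta$ it follows that $f_\beta\ge f^*+(\beta-\bar\beta)p>f^*$ on $\Omega\setminus\calF$. Since $f_\beta=f$ on $\calF$, the two problems have the same optimal value and the same optimal solutions.
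\end{proof}

If $\Omega$ is compact, Theorem \ref{thm:main} applies to every $C^2$ objective. Multi-affine functions are polynomials, so \cite[Theorem 3]{HL} is a special case. For the transport constraints we obtain the optimal threshold.

\begin{coro}\label{cor:transport}
Consider the constraints \eqref{eq:transport} with $K\ge n+4$, and let $L\ge0$ and $\delta>0$. The least number $\beta^*\ge0$ such that $S^\opt_\beta=S^\opt$ for all $\beta>\beta^*$ and all continuous $L$-semiconcave $f$ with $\Delta\le\delta$ is
\[
\beta^*=\max\{2KL,\ \delta+KL\}.
\]
\end{coro}

\begin{proof}
The vertices are permutation matrices, so $D^2\le2K$, $\gamma\ge1$, and $\sigma\ge1/(2K)$. Theorem \ref{thm:main} gives ``$\le$'', and Theorem \ref{thm:lower}(i) gives ``$\ge$''.
\end{proof}

The lower bound on $f$ can be weakened to a condition that is also necessary. The next result applies, for example, to every quadratic objective, convex or not.

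\begin{coro}\label{cor:iff}
Suppose Assumption \ref{as:1} holds and $S^\opt\ne\emptyset$. The $\ell_1$ penalty is exact if and only if $f_{\beta_0}$ is bounded below on $\Omega$ for some $\beta_0\ge0$.
\end{coro}

\begin{proof}
If $S^\opt_\beta=S^\opt\ne\emptyset$, then $f_\beta$ is bounded below. Conversely, the largest eigenvalue of $\nabla^2p$ is $n-1$, so $f_{\beta_0}$ is $(L+(n-1)\beta_0)$-semiconcave. It equals $f$ on $\calF$. Apply Theorem \ref{thm:main} with $f_{\beta_0}$ as the objective.
\end{proof}

Local exactness also follows, without MPCC-LICQ or a second-order sufficient condition.

\begin{coro}\label{cor:local}
Let $\bar\z\in\calF$, and let $f$ be continuous and semiconcave on the intersection of $\Omega$ with a ball around $\bar\z$. Then $\bar\z$ is a local minimizer of \eqref{P} if and only if it is a local minimizer of \eqref{Pb} for all sufficiently large $\beta$.
\end{coro}

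\begin{proof}
The ``if'' part holds because $f_\beta=f$ on $\calF$. For the converse, intersect each $\Omega_i$ with a small closed cube centered at $\bar\x_i$. This gives a compact instance of \eqref{P} that satisfies Assumption \ref{as:1} and has $\bar\z$ as an optimal solution. Apply Theorem \ref{thm:main} to it.
\end{proof}

Here the parameter must depend on $\bar\z$. For $f(x_1,x_2)=-x_1$ on $[0,1]^2$, each point $(0,t)$ with $0<t<1$ is a local minimizer of \eqref{P}, but not of \eqref{Pb} when $\beta<1/t$.

\subsection{Multi-Affine Constraints}

We now replace $p$ by a general multi-affine function $h$, as proposed in \cite[Section 4]{HL}. Several nonnegative multi-affine constraints can be summed into one.

\begin{assume}\label{as:2}
The sets $\Omega_i\subseteq\R^m$ are polytopes, the function $h:\R^{mn}\to\R$ is multi-affine and nonnegative on $\Omega$, and $\calF_h:=\{\z\in\Omega:h(\z)=0\}$ is neither empty nor equal to $\Omega$.
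\end{assume}

Let $V:=\prod_iV_i$, and keep $D$ as above. If $\x_i=\sum_{\bu\in V_i}\lambda_i(\bu)\bu$ with $\sum_{\bu}\lambda_i(\bu)=1$ for each $i$, then multi-affinity gives
\begin{equation}\label{eq:expand}
h(\z)=\sum_{\bv\in V}\lambda(\bv)h(\bv),\qquad\lambda(\bv):=\prod_{i=1}^n\lambda_i(\bv_i).
\end{equation}
Call a pair $(\w,\bv)$ of distinct points of $V$ a \textit{minimal conflict} if $h(\bv)>0$ and $h$ vanishes at every other point of $\prod_i\{\w_i,\bv_i\}$. Its \textit{order} is the number of blocks in which $\w$ and $\bv$ differ. We define
\[
r:=\text{the largest order of a minimal conflict}.
\]
By \eqref{eq:expand}, $h$ is zero at some point of $V$ and positive at another. Passing from one to the other block by block yields a minimal conflict of order one, so $r$ is well defined. For a minimal conflict of order $k$, \eqref{eq:expand} gives
\begin{equation}\label{eq:line}
h(\w+t(\bv-\w))=t^kh(\bv),\qquad\forall~t\in\R.
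\end{equation}
Hence $r\le\deg h$. In particular, $r\le2$ for $h=p$. Equality holds in Section \ref{sec:instance}, as the pair $(Z(0,0),Z(1,1))$ shows. For $h=x_1\cdots x_n$ on $[0,1]^n$ we have $r=n$.

The next lemma says that a small value of $h$ is governed by one minimal conflict. It uses the constants
\[
N:=\max_i|V_i|,\qquad c:=N^{-n}\min_{\bv\in V:\,h(\bv)>0}h(\bv),\qquad C:=N^n\max_{\bv\in V}h(\bv),\qquad\eta_0:=c\Big(\frac{c}{2NC}\Big)^r.
\]
Note that $c\le C$ and $\eta_0<c$.

\begin{lem}\label{lem:conflict}
Suppose Assumption \ref{as:2} holds, $\z\in\Omega$, and $0<\eta:=h(\z)<\eta_0$. Then there are $k\in\{1,\ldots,r\}$, numbers $0<s_1\le\cdots\le s_k\le1$, and vectors $\be_1,\ldots,\be_k\in\R^{mn}$ of norm at most $D$, each supported on a different single block, such that, with $\pi:=s_1\cdots s_k$,
\begin{enumerate}
\item[(a)] $\z+\sum_it_i\be_i\in\Omega$ whenever $|t_i|\le s_i$ for all $i$;
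\item[(b)] $cs_1^r\le c\pi\le\eta\le C\pi$;
\item[(c)] $s_1\inner{\nabla h(\z),\be_1}\ge c\pi/2$;
\item[(d)] if $k=2$, then $\inner{\be_1,\nabla^2h(\z)\be_2}\ge c-2NCs_2$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose nonnegative weights in \eqref{eq:expand}. Let $\w_i$ maximize $\lambda_i$, so that $\lambda_i(\w_i)\ge1/N$. Since $N^{-n}h(\w)\le\eta<c$, we have $h(\w)=0$. Among the $\bv\in V$ with $h(\bv)>0$, choose one with the largest $\lambda(\bv)$ and, subject to this, differing from $\w$ in the fewest blocks. Replacing blocks of $\bv$ by those of $\w$ does not decrease $\lambda$. So $(\w,\bv)$ is a minimal conflict, of some order $k\le r$. Also $\lambda(\bv)>0$, because $\eta>0$.

Renumber the blocks so that $\w$ and $\bv$ differ in blocks $1,\ldots,k$ and the numbers $s_i:=\lambda_i(\bv_i)$, $i\le k$, are nondecreasing. Let $\be_i$ have $\bv_i-\w_i$ in block $i$ and zeros elsewhere. Part (a) follows from $s_i\le\lambda_i(\w_i)$. Since $N^{-n}\pi\le\lambda(\bv)\le\pi$, the choice of $\bv$ gives
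\[
c\pi\le\lambda(\bv)h(\bv)\le\eta\le C\lambda(\bv)\le C\pi.
\]
Together with $s_1^r\le s_1^k\le\pi$, this proves (b). As $\eta<\eta_0$, it also gives $NCs_1\le c/2$.

Write $h[\bu]$ for $h(\bu,\x_2,\ldots,\x_n)$, and $h[\bu,\bu']$ for $h(\bu,\bu',\x_3,\ldots,\x_n)$. All terms of \eqref{eq:expand} are nonnegative, so $s_1h[\bv_1]\ge\lambda(\bv)h(\bv)\ge c\pi$ and $h[\w_1]\le N\eta\le NC\pi$. Therefore
\[
s_1\inner{\nabla h(\z),\be_1}=s_1\big(h[\bv_1]-h[\w_1]\big)\ge(c-NCs_1)\pi\ge c\pi/2,
\]
which is (c). If $k=2$, the same reasoning gives
\[
h[\bv_1,\bv_2]\ge c,\qquad h[\bv_1,\w_2]\le N\eta/s_1\le NCs_2,\qquad h[\w_1,\bv_2]\le N\eta/s_2\le NCs_1.
\]
The mixed derivative in (d) equals $h[\bv_1,\bv_2]-h[\bv_1,\w_2]-h[\w_1,\bv_2]+h[\w_1,\w_2]$, and (d) follows.
\end{proof}

For $\alpha\in[0,1]$, let $\calC_\alpha$ consist of the Lipschitz functions $f$ on $\Omega$ that satisfy, for some $L\ge0$,
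\begin{equation}\label{eq:holder}
f(\z+\bd)+f(\z-\bd)-2f(\z)\le L\snorm{\bd}^{1+\alpha}\qquad\text{whenever }\z\pm\bd\in\Omega.
\end{equation}
The class $\calC_0$ is that of all Lipschitz functions. For $\alpha>0$, the class $\calC_\alpha$ contains every function with an $\alpha$-H\"older gradient, because the left side of \eqref{eq:holder} then equals $\int_0^1\inner{\nabla f(\z+t\bd)-\nabla f(\z-t\bd),\bd}\,dt$.

\begin{thm}\label{thm:exponent}
Suppose Assumption \ref{as:2} holds, $\alpha\in[0,1]$, and $\theta>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $f\in\calC_\alpha$, $\argmin_\Omega(f+\beta h^\theta)=\argmin_{\calF_h}f$ for all sufficiently large $\beta$.
\item[(ii)] $\theta\le\min\{1,(1+\alpha)/r\}$.
\end{enumerate}
If (ii) fails, there is $f\in\calC_\alpha$ such that no minimizer of $f+\beta h^\theta$ lies in $\calF_h$, for any $\beta>0$. It can be chosen with an $\alpha$-H\"older gradient if $\alpha>0$, and polynomial if $\alpha=1$.
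\end{thm}

\begin{proof}
\textit{Sufficiency.} Assume (ii), and let $f\in\calC_\alpha$ be $G$-Lipschitz. Let $\z$ minimize $f+\beta h^\theta$ over $\Omega$, and suppose $\eta:=h(\z)>0$. We bound $\beta$ by a constant independent of $\z$. For larger $\beta$, all minimizers then lie in $\calF_h$, which gives (i).

Since $\beta\eta^\theta\le\min_{\calF_h}f-\min_\Omega f$, we may assume that $\beta$ is large enough to force $\eta<\eta_0$. Apply Lemma \ref{lem:conflict}, and put $\delta:=s_1\inner{\nabla h(\z),\be_1}/\eta$. As $h$ is affine along $\be_1$,
\begin{equation}\label{eq:pm}
h(\z\pm s_1\be_1)=(1\pm\delta)\eta.
\end{equation}
By (b) and (c), $\delta\ge\delta_0:=c/(2C)$. By (a) and $h\ge0$, $\delta\le1$.

Suppose first that $\theta<1$. By strict concavity of $t^\theta$,
\[
2-(1+\delta)^\theta-(1-\delta)^\theta\ge c_0:=2-(1+\delta_0)^\theta-(1-\delta_0)^\theta>0.
\]
Compare $\z$ with the two points in \eqref{eq:pm} and add the inequalities. Using \eqref{eq:holder}, (b), $\eta<c$, and $\theta\le(1+\alpha)/r$, we get
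\[
\beta c_0\eta^\theta\le L(Ds_1)^{1+\alpha}\le LD^{1+\alpha}(\eta/c)^{(1+\alpha)/r}\le LD^{1+\alpha}(\eta/c)^\theta.
\]
Hence $\beta\le LD^{1+\alpha}/(c_0c^\theta)$.

Suppose now that $\theta=1$, so $r\le1+\alpha$. Comparing $\z$ with $\z-s_1\be_1$ and using (c) gives
\[
\beta c\pi/2\le GDs_1.
\]
If $k=1$, then $\pi=s_1$ and $\beta\le2GD/c$. Otherwise $k=r=2$, $\alpha=1$, and $s_2\le2GD/(c\beta)$. If $\beta\ge8NCGD/c^2$, then (d) gives $\inner{\be_1,\nabla^2h(\z)\be_2}\ge c/2$. The function $h(\z+t_1\be_1+t_2\be_2)$ is affine in each of $t_1$ and $t_2$. Comparing $\z$ with $\z\pm s_1(\be_1-\be_2)$ therefore yields
\[
0\le2LD^2s_1^2-2\beta s_1^2\inner{\be_1,\nabla^2h(\z)\be_2}\le(2LD^2-\beta c)s_1^2.
\]
Hence $\beta\le2LD^2/c$. So $\beta$ is bounded in every case.

\textit{Necessity.} We construct $f$ with $\min_{\calF_h}f=0$ and $\min_\Omega(f+\beta h^\theta)<0$ for all $\beta>0$. If $\theta>1$, take $f:=-h$; by \eqref{eq:line}, $h$ has arbitrarily small positive values on $\Omega$.

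Let $\theta>(1+\alpha)/r$. Take a minimal conflict $(\w,\bv)$ of order $r$, and put $\be:=(\bv-\w)/\snorm{\bv-\w}$. By \eqref{eq:expand}, $\calF_h$ is the union of the polytopes $\prod_i\conv A_i$, where $\emptyset\ne A_i\subseteq V_i$ and $h$ vanishes on $\prod_iA_i$. The cone $\{t(\z-\w):t\ge0,~\z\in\calF_h\}$ is thus a finite union of finitely generated cones, and is closed. By \eqref{eq:line}, it contains neither $\be$ nor $-\be$. By compactness of the unit sphere, there is $\kappa\in[0,1)$ with
\[
\inner{\z-\w,\be}^2\le\kappa\snorm{\z-\w}^2,\qquad\forall~\z\in\calF_h.
\]
Define $f(\w):=0$ and
\begin{equation}\label{eq:bad}
f(\w+\y):=\snorm{\y}^{\alpha-1}\big(\kappa\snorm{\y}^2-\inner{\y,\be}^2\big),\qquad\y\ne0.
\end{equation}
This function of $\y$ is smooth away from $0$ and positively homogeneous of degree $1+\alpha$. It is therefore Lipschitz if $\alpha=0$, and has an $\alpha$-H\"older gradient if $\alpha>0$. It is quadratic if $\alpha=1$. We have $\min_{\calF_h}f=f(\w)=0$, whereas
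\[
(f+\beta h^\theta)(\w+t(\bv-\w))=-(1-\kappa)\snorm{\bv-\w}^{1+\alpha}t^{1+\alpha}+\beta h(\bv)^\theta t^{r\theta}<0
\]
for small $t>0$.
\end{proof}

An error bound $\dist(\cdot,\calF_h)\le\tau h^\theta$ on $\Omega$ implies (i) for $\alpha=0$. Conversely, (i) applied to $f=-\dist(\cdot,\calF_h)$ implies such a bound. So $1/r$ is the best exponent in an error bound, and for $r\ge2$ a Lipschitz gradient doubles the admissible exponent. For $\theta=1$ we obtain the following classification.

\begin{coro}\label{cor:l1}
Suppose Assumption \ref{as:2} holds. If $r\le2$, the penalty $f+\beta h$ is exact for every $f\in\calC_1$. If $r\ge3$, every $f\in\calC_1$ satisfies
\[
0\le\min_{\calF_h}f-\min_\Omega(f+\beta h)=O\big(\beta^{-2/(r-2)}\big)\qquad\text{as }\beta\to\infty,
\]
and for some quadratic $f$ the gap has exactly this order.
\end{coro}

\begin{proof}
The first claim is part of Theorem \ref{thm:exponent}. For $r\ge3$, that theorem gives $f\ge\min_{\calF_h}f-bh^{2/r}$ on $\Omega$ for some $b>0$. The minimum of $\beta\eta-b\eta^{2/r}$ over $\eta\ge0$ is a negative constant times $\beta^{-2/(r-2)}$, and the minimizer tends to $0$ as $\beta\to\infty$. This proves the upper bound. For \eqref{eq:bad} with $\alpha=1$, we have $f=-b'h^{2/r}$ on the segment from $\w$ to $\bv$, for some $b'>0$. The same calculation gives the lower bound.
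\end{proof}

\section{Conclusions and Perspectives}\label{sec:conclusion}

The exactness of the $\ell_1$ penalty for \eqref{P} needs neither a multi-affine objective nor bounded polyhedra. For a continuous objective, an upper bound on its curvature and a lower bound on its values suffice. The threshold \eqref{eq:threshold} is optimal on the transport constraints with $K\ge n+4$. Among multi-affine constraints on products of polytopes, exactness for all smooth objectives holds precisely when every minimal conflict involves at most two blocks.

The two remaining structural hypotheses cannot simply be dropped, even for linear objectives. If two scalar blocks are coupled by $x_1=x_2\in[0,1]$ and $f=-x_1$, then $f_\beta=-x_1+\beta x_1^2$ is never exact. The same happens for the nonpolyhedral block $\Omega_1=\{(s,u):u\ge0,~u^2\le s\le1\}$ with $\Omega_2=\{(1,0)\}$ and $f=-u$.

We do not claim that \eqref{eq:threshold} is optimal for every fixed choice of polyhedra. Finding the optimal threshold for transport polytopes with nonuniform marginals is a natural next step. On the computational side, Theorem \ref{thm:level} shows that for $\beta>L/\sigma$ every local minimizer below the level \eqref{eq:level} is feasible. A version for approximate second-order points would be useful in the analysis of algorithms.

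\end{document}
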